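# Spatial Aliasing in the Nonparametric Estimation of Diffusion Processes from the Marginal Density and Squared Increments

Claude

*Autonomous unpublished manuscript*

The procedure of Jiang and Knight (1997) estimates a scalar diffusion from two curves: the marginal density, and the conditional mean square of the increment over one sampling interval $\Delta$. This paper shows that the two curves do not identify the process. Take any stationary benchmark on the line with bounded coefficients, bounded derivatives of all orders, and volatility bounded away from zero. For every $\Delta>0$, we construct two different diffusions with the benchmark's marginal density whose curves coincide exactly on the whole line. For small $\Delta$, the benchmark itself has exact aliases on any given bounded interval. Within a small ball around the benchmark, defined by $\beta\ge3$ derivatives, the resulting ambiguity at an interior point has exact order $\Delta^{\beta/2}$ for the diffusion function and $\Delta^{(\beta-1)/2}$ for the drift. No bias correction that relies only on these curves can do uniformly better. If the conditional mean is used in place of the marginal density, the ambiguity near the benchmark is exponentially small in $\Delta^{-1/2}$.

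## 1. INTRODUCTION

This paper has two aims. The first is to construct different diffusion processes that the procedure of Jiang and Knight (1997) cannot tell apart, however long the sample. The second is to find the exact order of the resulting ambiguity as the sampling interval $\Delta$ shrinks.

The procedure has two steps. The diffusion function is estimated by smoothing squared increments, as in Florens-Zmirou (1993). The drift is then recovered from the marginal density through the stationary forward equation, as in Banon (1978). The conditional mean of the increments is never estimated. The asymptotic theory lets $\Delta\to0$, but any data set has $\Delta>0$, so both estimators carry a discretization bias. As there are two estimated curves and two unknown functions, one might expect to remove this bias by solving for the model that reproduces the curves.

Discretization bias has been studied from several directions. Nicolau (2003) quantified it for the Florens-Zmirou and Jiang–Knight diffusion estimators at fixed $\Delta$ and proposed a partial correction. Stanton (1997) used conditional means and variances and combined several lags to reduce the bias, and Fan and Zhang (2003) showed what this costs in variance. Bandi and Phillips (2003) developed the limit theory of conditional moment estimators for recurrent processes. In physics, Lade (2009) expressed the finite-lag moments through the backward equation, and Honisch and Friedrich (2011) inverted that relation numerically. The *full* transition law at one lag identifies a stationary scalar diffusion under regularity conditions (Hansen, Scheinkman, and Touzi, 1998). Gobet, Hoffmann, and Reiß (2004) and Chorowski (2018) obtained optimal rates for spectral estimators in reflected models. To our knowledge, it has not been determined whether the two Jiang–Knight curves suffice.

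We show that they do not. When the marginal density is held fixed, the mean squared increment is insensitive, to first order, to an oscillation of the diffusion function with wavelength about $3.96\,\sigma\sqrt\Delta$. We turn this first-order fact into exact equalities for the nonlinear problem. The phenomenon recalls the aliasing problem of Phillips (1973), except that the hidden cycle runs through the state space rather than through time. Our lower bounds concern procedures based on the two curves, and not those that use the whole transition law.

Section 2 sets out the model and the source of the aliasing. Section 3 states the results, Section 4 relates them to interest rate data, and Section 5 concludes. Proofs are in the Appendix.

## 2. THE MODEL: DIFFUSIONS WITH A COMMON MARGINAL DENSITY

Consider
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t \tag{1}$$
on $\mathbb R$. Let $\mathcal W^k$ be the space of bounded functions with $k$ bounded weak derivatives, with norm $\|f\|_k=\sum_{j\le k}\|f^{(j)}\|_\infty$. We fix a benchmark $(\mu_0,\sigma_0)$, write $v_0=\sigma_0^2$, and assume the following.

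**B1.** $\mu_0$ and $\sigma_0$ belong to $\mathcal W^k$ for every $k$, and $\inf\sigma_0>0$.

**B2.** The function $v_0(x)^{-1}\exp\{\int_0^x2\mu_0/v_0\}$ is integrable. Its normalization is denoted by $p$.

For $v\in\mathcal W^k$ with $k\ge2$ and $\inf v>0$, *model $v$* is the stationary solution of (1) with
$$\sigma^2=v,\qquad \mu=\mu_v=\frac{(vp)'}{2p}. \tag{2}$$
Every such model is ergodic with marginal density $p$. Its second curve is
$$S_\Delta[v](x)=\Delta^{-1}E\{(X_\Delta-X_0)^2\mid X_0=x\}. \tag{3}$$

For bounded $f$, the averages
$$\frac1n\sum_{i<n}f(X_{i\Delta}),\qquad \frac1{n\Delta}\sum_{i<n}f(X_{i\Delta})\,[X_{(i+1)\Delta}-X_{i\Delta}]^2 \tag{4}$$
have means $\int fp$ and $\int fS_\Delta p$, and they converge to these a.s. when $\Delta$ is fixed. The Jiang–Knight estimators are functions of finitely many such averages. If the bandwidth shrinks slowly enough, their limits are $S_\Delta$ and $(S_\Delta p)'/(2p)$.¹

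We call an estimator *curve-based on $I\subseteq\mathbb R$* if, for fixed $\Delta$ and $n\to\infty$, it has a probability limit that depends on the model only through $p$ and the restriction of $S_\Delta$ to $I$. The definition covers kernel, local polynomial, and series regressions of squared increments on levels. It also covers continuous bias corrections computed from them and from the marginal density.

Fix a point $x_0$. We measure distance from $x_0$ in one-period standard deviations by writing $x=g(y)$, where
$$g^{-1}(x)=\frac1{\sqrt\Delta}\int_{x_0}^x\frac{dz}{\sigma_0(z)}. \tag{5}$$
On this scale the benchmark is close to a standard Brownian motion when $\Delta$ is small. Suppose that the diffusion function of a Brownian motion is changed from $1$ to $1+\phi$ while its invariant measure is kept fixed. The first-order change in the mean squared increment is
$$\Sigma\phi(y)=\int 2|z|\,[1-\Phi(|z|)]\,\phi(y+z)\,dz, \tag{6}$$
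where $\Phi$ is the normal distribution function (Proposition 2 in the Appendix). The kernel in (6) is a probability density that *vanishes at the origin*. Its Fourier transform therefore integrates to zero and must change sign. Explicitly,
$$\widehat\Sigma(\xi)=\frac{2\{(1+\xi^2)e^{-\xi^2/2}-1\}}{\xi^2}. \tag{7}$$
The only real zeros are the simple zeros $\pm\omega$, where
$$e^{\omega^2/2}=1+\omega^2,\qquad \omega=1.585\ldots \tag{8}$$

## 3. IDENTIFICATION AT A POSITIVE SAMPLING INTERVAL

### 3.1. Exact Aliases on the Whole Line

**THEOREM 1.** *Assume* B1–B2 *and fix an integer $k\ge3$. There are constants $\epsilon_0,C>0$ depending only on $k$, with $C\epsilon_0\le1/4$, and a constant $C_*$ depending also on the benchmark, with the following property. If $\Delta\le1$ and $C_*\sqrt\Delta\le\epsilon\le\epsilon_0$, there are models $v_-,v_+\in\mathcal W^k$ such that*
$$S_\Delta[v_+](x)=S_\Delta[v_-](x)\quad\text{for all }x\in\mathbb R,$$
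*and the functions $a_\pm=(v_\pm/v_0)\circ g$ satisfy*
$$\|a_--1\|_k\le C\epsilon,\qquad \|a_+-a_--\epsilon\cos(\omega\,\cdot)\|_k\le C\epsilon^2. \tag{9}$$
*Consequently, for every $\Delta>0$ there are two models in $\mathcal W^k$ with marginal density $p$ and the same $S_\Delta$, but with different diffusion functions and different drifts.*

*Remark 1.1.* For $k\ge4$, both models meet the smoothness, boundedness, and nondegeneracy conditions of Jiang and Knight (1997). Their Dirichlet forms $\frac12\int v_\pm f'^2p$ are comparable to that of the benchmark, so they have a spectral gap whenever the benchmark has one.

*Remark 1.2.* With $\epsilon=\epsilon_0$, the diffusion functions differ by a fixed percentage however small $\Delta$ is. With $\epsilon=C_*\sqrt\Delta$, they are Lipschitz and the drifts are bounded, uniformly in $\Delta$, yet the drifts remain a fixed distance apart in the supremum norm. In neither case are the higher derivatives bounded uniformly in $\Delta$. The next theorem imposes such bounds.

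### 3.2. The Exact Order of the Ambiguity

In practice, $S_\Delta$ is estimated only over a bounded range. On such a range every benchmark has aliases of its own.

**THEOREM 2.** *Assume* B1–B2. *Fix an integer $\beta\ge3$ and a bounded open interval $I\ni x_0$. Let $\mathcal V=\{v:\|v-v_0\|_\beta\le\eta\}$, where $\eta>0$ is fixed and sufficiently small. There are $c,C,\Delta_0>0$ such that the following hold for $\Delta\le\Delta_0$.*

*(a) Some $v\in\mathcal V$ satisfies $S_\Delta[v]=S_\Delta[v_0]$ on $I$ and*
$$|v(x_0)-v_0(x_0)|\ge c\Delta^{\beta/2},\qquad |\mu_v(x_0)-\mu_0(x_0)|\ge c\Delta^{(\beta-1)/2}.$$
*For any prescribed $k\ge\beta$, it can be taken in $\mathcal W^k$, with constants then depending on $k$.*

*(b) If $v_1,v_2\in\mathcal V$ and $S_\Delta[v_1]=S_\Delta[v_2]$ on $I$, then*
$$|v_1(x_0)-v_2(x_0)|\le C\Delta^{\beta/2},\qquad |\mu_{v_1}(x_0)-\mu_{v_2}(x_0)|\le C\Delta^{(\beta-1)/2}.$$

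**COROLLARY.** *Assume* B1–B2. *For any $\Delta>0$ and $k\ge3$, no estimator of the diffusion function, or of the drift, that is curve-based on $\mathbb R$ is pointwise consistent for all models in $\mathcal W^k$. In the setting of Theorem 2, an estimator that is curve-based on $I$ has maximal asymptotic bias over $\mathcal V$ at least $c\Delta^{\beta/2}/2$ for $\sigma^2(x_0)$ and $c\Delta^{(\beta-1)/2}/2$ for $\mu(x_0)$.*

*Remark 2.1.* Condition A5 of Jiang and Knight (1997) bounds three derivatives of $\sigma$ and two of $\mu$, which corresponds to $\beta=3$. At this smoothness, no drift estimator that is curve-based on a bounded interval has bias $o(\Delta)$ uniformly. This is so even when the marginal density is known exactly.

### 3.3. The Role of the Conditional Mean

The ambiguity comes from using the marginal density in place of the conditional mean
$$M_\Delta(x)=\Delta^{-1}E\{X_\Delta-X_0\mid X_0=x\}.$$
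In the next result, the two processes need not be stationary or share a marginal density.

**THEOREM 3.** *Assume* B1. *There are $\eta_1,\Delta_0>0$ with the following property. Let $\Delta\le\Delta_0$, and let $(\mu_i,\sigma_i)$, $i=1,2$, be continuous coefficients with $|\sigma_i^2/v_0-1|\le\eta_1$ and $\sqrt\Delta\,|\mu_i|\le\eta_1\sigma_0$. If the two processes have the same $M_\Delta$ and $S_\Delta$ on $\mathbb R$, then $\mu_1=\mu_2$ and $\sigma_1^2=\sigma_2^2$. If these curves agree on an open interval $I\ni x_0$, then*
$$|\sigma_1^2(x_0)-\sigma_2^2(x_0)|+|\mu_1(x_0)-\mu_2(x_0)|\le Ce^{-c/\sqrt\Delta},$$
*where $c,C>0$ depend only on $\sigma_0$, $I$, and $x_0$.*

*Remark 3.1.* For small $\epsilon$ and $\Delta$, this class contains the aliases in (9) and in Theorem 2(a). Thus the conditional mean separates the pairs in (9).

## 4. IMPLICATIONS FOR A SHORT-TERM INTEREST RATE MODEL

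Jiang and Knight (1997, Table 3) report $\sigma^2=2.106\times10^{-4}$ for an Ornstein–Uhlenbeck model of the Canadian treasury bill rate. That model satisfies B1–B2 once its drift is smoothly flattened outside the range of the data. With time in years, the hidden wavelength $2\pi\sigma\sqrt\Delta/\omega$ is about 36 basis points for daily data, 80 for weekly data, and 166 for monthly data. By (7), shorter waves enter the estimated diffusion function with the wrong sign.

The derivative in (2) magnifies these waves. With daily data, a hidden oscillation of 1% in $\sigma^2$ corresponds to an oscillation of about 18 basis points per year in the drift. These figures are first-order illustrations, since we have not computed the constants in the theorems. They concern fine detail and do not call into question the broad shape of the estimated diffusion function.

## 5. CONCLUSION

At no positive sampling interval do the marginal density and the mean squared increment identify a smooth, nondegenerate, stationary diffusion in general. The requirement $\Delta\to0$ therefore cannot be removed from the Jiang–Knight procedure by processing its output. On a bounded interval, and in a small ball around a smooth benchmark, the ambiguity has exact order $\Delta^{\beta/2}$ for the diffusion function and $\Delta^{(\beta-1)/2}$ for the drift. We have not determined whether aliases on the whole line exist when $p$ is fixed and the bound on $\beta$ derivatives is uniform in $\Delta$.

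## NOTES

1. We take the derivative of the kernel density estimator with respect to $x$. This introduces a minus sign that is missing from equations (15) and (16) of Jiang and Knight (1997).

## APPENDIX: PROOFS OF THEOREMS AND COROLLARY

Two obstacles separate the zero of (7) from an exact alias. First, inverting $\Sigma$ costs two derivatives, while the nonlinear map gains only one. We isolate the loss in a transport term, which is then inverted exactly. For this idea, see Moser (1966) and Kato (1984). Second, errors at frequencies near $\pm\omega$ cannot be corrected through $\Sigma$ by a bounded operator on the whole line. In Theorem 1 we correct them by adding to *both* models an oscillation at frequencies near $\pm2\omega$. This is the classical mechanism of parametric resonance, used for instance by von Neumann and Wigner (1929).

### A.1. Preliminary Results

Put $\gamma=\sqrt\Delta\le1$ and fix $k\ge1$. A *weight* is a smooth positive function $w$, bounded above and away from zero, with $\|w'/w\|_{k+1}\le1$. Write $\|f\|_{j,w}=\|f/w\|_j$. For $j\le k+1$, this norm is equivalent to $\sum_{i\le j}\|f^{(i)}/w\|_\infty$, and $\|fh\|_{j,w}\le C\|f\|_j\|h\|_{j,w}$. Constants $c,C$ do not depend on $w$ or $\Delta$.

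Let $\mathrm{Op}(q)$ denote the Fourier multiplier with smooth symbol $q$. For every $j\ge0$,
$$q=O(\xi^{-2}),\ \ q'=O(|\xi|^{-3})\quad\Longrightarrow\quad \mathrm{Op}(q):\mathcal W^j\to\mathcal W^{j+1}\text{ is bounded}. \tag{A.1.1}$$
Indeed, $q$ and $\xi q$ lie in $H^1(\mathbb R)$, so they are Fourier transforms of integrable functions.

If $X$ solves (1), then $Y_t=g^{-1}(X_{\Delta t})$ has generator $\frac12a\partial^2+m\partial$, where
$$a=\frac{\sigma^2}{v_0}\circ g,\qquad m=\gamma\,\frac{\mu}{\sigma_0}\circ g-\frac{a\tau}2,\qquad \tau=\frac{g''}{g'}=\gamma\,\sigma_0'\circ g. \tag{A.1.2}$$
On vectors $u=(u_0,u_1,u_2)$ of functions, define
$$(\mathsf Nu)_j=j\tau u_j+ju_{j-1},\qquad \mathsf D=\partial+\mathsf N,\qquad \mathcal L=\tfrac12a\mathsf D^2+m\mathsf D,$$
and consider the system
$$\dot u=\mathcal Lu,\qquad u(0)=e_0=(1,0,0). \tag{A.1.3}$$

**PROPOSITION 1.** *On a ball about $(1,0,0)$ in $\mathcal W^{k-1}\times\mathcal W^{k-1}\times\mathcal W^k$, the maps from $(a,m,\tau)$ to $u(1)$ and $\dot u(1)$ are bounded and analytic with values in $(\mathcal W^{k+1})^3$. Their derivatives with respect to $(a,m)$, as operators from $\|\cdot\|_{k-1,w}$ to $\|\cdot\|_{k+1,w}$, are bounded and Lipschitz in $(a,m,\tau)$, uniformly over weights. For continuous coefficients given by* (A.1.2),
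$$u_j(t,y)=g'(y)^{-j}E_y\{g(Y_t)-g(y)\}^j. \tag{A.1.4}$$

**Proof.** We allow complex coefficients, so that Cauchy's estimates apply after shrinking the ball. The resolvent $R_z=(z-\frac12\partial^2)^{-1}$ is convolution with $e^{-\sqrt{2z}|y|}/\sqrt{2z}$, and $\partial^2R_z=2(zR_z-1)$. Hence, for $|z|\ge1$ and $|\arg z|\le3\pi/4$,
$$\|R_zf\|_{k-1+j}\le C|z|^{j/2-1}\|f\|_{k-1},\qquad j=0,1,2.$$
The operator $\mathcal L-\frac12\partial^2$ equals $\frac12(a-1)\partial^2$ plus lower-order terms. The norm of $(\mathcal L-\frac12\partial^2)R_z$ on $\mathcal W^{k-1}$ is therefore at most $C\|a-1\|_{k-1}+C|z|^{-1/2}$. For a small ball and large $z_0$, this is at most $1/2$ on the sector $|\arg(z-z_0)|\le3\pi/4$.

On that sector, a Neumann series shows that $(z-\mathcal L)^{-1}$ obeys the same bounds as $R_z$ and is analytic in the coefficients. With $\Gamma$ the boundary of the sector, put
$$u(t)=\frac1{2\pi i}\int_\Gamma e^{tz}(z-\mathcal L)^{-1}e_0\,dz.$$
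By the theory of sectorial operators (Lunardi, 1995, Sec. 2.1), $u$ is smooth in $t>0$ with values in $\mathcal W^{k+1}$ and solves (A.1.3). Because $e_0$ lies in the domain of $\mathcal L$, $u(t)$ stays bounded in $\mathcal W^{k+1}$ and tends uniformly to $e_0$ as $t\downarrow0$. The integral gives the first assertion.

The derivative of $u(1)$ in the direction $(\delta a,\delta m)$, divided by $w$, is
$$\frac1{2\pi i}\int_\Gamma e^z\,(z-w^{-1}\mathcal Lw)^{-1}\Big(\frac{\delta a}{2w}\mathsf D^2+\frac{\delta m}{w}\mathsf D\Big)(z-\mathcal L)^{-1}e_0\,dz.$$
For $\dot u(1)$, insert a factor $z$. Conjugation by $w$ replaces $\mathsf D$ by $\mathsf D+w'/w$, which alters only lower-order terms. The same Neumann series thus applies uniformly in $w$, and Cauchy's estimates give the second assertion.

Finally, for $x\in\mathbb R$ let $U=\sum_j\binom2j(g-x)^{2-j}g'^{\,j}u_j$. Differentiating $U$ in $y$ amounts to replacing $u$ by $\mathsf Du$. Hence $\dot U=\frac12aU''+mU'$ and $U(0)=(g-x)^2$. The equation makes $U''$ continuous for $t>0$, and $U,U'$ grow at most quadratically. Itô's formula gives $U(t,y)=E_y\{g(Y_t)-x\}^2$. Comparing powers of $g(y)-x$ yields (A.1.4). ∎

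For the models (2), formula (A.1.2) becomes $m=\frac12(a'+\ell a)$, where $\ell=\gamma(\sigma_0'+\sigma_0p'/p)\circ g$. Put $\lambda=(\ell,\tau)$. By B1,
$$\|\lambda\|:=\|\ell\|_k+\|\tau\|_{k+1}\le C_*\gamma. \tag{A.1.5}$$
Define $F(a,\lambda)=u_2(1)$, so that
$$S_\Delta[v]\circ g=(v_0\circ g)\,F(a,\lambda).$$
Solving (A.1.3) for $u''$ at $t=1$ gives
$$G:=(1-\partial^2)F=\kappa\,a'+H, \tag{A.1.6}$$
where
$$\kappa=\frac{(\mathsf Du)_2}{a},\qquad H=\Big[u-\frac{2\dot u}a+(\ell+\mathsf N)\mathsf Du+(\mathsf Nu)'\Big]_2.$$
Proposition 1 therefore implies the following property.

**(R)** Near $(a,\lambda)=(1,0)$, with $a\in\mathcal W^k$, the map $F$ is bounded and analytic into $\mathcal W^{k+1}$, and $\kappa,H$ are bounded and analytic into $\mathcal W^k$. Their derivatives in $a$ are bounded and Lipschitz in $(a,\lambda)$ in the corresponding weighted operator norms.

At $(1,0)$ we have $u=(1,0,t)$, so $\kappa(1,0)=0$. Subscripts on $F,G,H$ will denote derivatives at $(1,0)$.

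**PROPOSITION 2.** *The operator $F_a$ equals $\Sigma$ in* (6)–(7). *Moreover,*
$$F_{aa}[e^{i\xi_1y},\phi]=e^{i\xi_1y}\,\mathrm{Op}(B(\xi_1,\cdot))\phi,$$
*where $B$ is real and smooth, $B(-\xi_1,-\xi_2)=B(\xi_1,\xi_2)$, and $B(-\omega,2\omega)>0$.*

**Proof.** Let $P_t$ be the Brownian semigroup. At $\lambda=0$ and $a=1+\phi$, the generator is $\frac12\partial^2+V_\phi$, where $V_\phi f=\frac12(\phi f')'$. Put $f_{\phi,y}(z)=\partial_z\{\phi(z)(z-y)\}$. Then $V_\phi P_t(\cdot-y)^2=f_{\phi,y}$ for every $t$, so Duhamel's formula gives
$$F_a\phi(y)=\int_0^1P_tf_{\phi,y}(y)\,dt=\int_0^1\!\!\int\frac{z^2}t\,\frac{e^{-z^2/2t}}{\sqrt{2\pi t}}\,\phi(y+z)\,dz\,dt.$$
Integration in $t$ yields (6). The symbol is $\int_0^1(1-t\xi^2)e^{-t\xi^2/2}dt$, which is (7).

A second iteration gives
$$F_{aa}[\phi_1,\phi_2](y)=\iint\{P_tV_{\phi_1}P_sf_{\phi_2,y}+P_tV_{\phi_2}P_sf_{\phi_1,y}\}(y)\,ds\,dt,$$
where double integrals are over $s,t\ge0$, $s+t\le1$. For $\phi_1=e^{i\xi_1y}$, this is $e^{i\xi_1y}$ times a convolution operator applied to $\phi_2$. To find its symbol, take $\phi_2=e^{i\xi_2y}$ and use $\partial_z(ze^{i\xi_2z})=\partial_{\xi_2}(\xi_2e^{i\xi_2z})$. We obtain $B(\xi_1,\xi_2)=B_0(\xi_1,\xi_2)+B_0(\xi_2,\xi_1)$, where, with $\xi=\xi_1+\xi_2$,
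$$B_0(\xi_1,\xi_2)=-\frac12\iint\{2\xi_2\xi+\xi_2^2-\xi_2^2\xi(s\xi_2+t\xi)\}\,e^{-s\xi_2^2/2-t\xi^2/2}\,ds\,dt.$$

Let $\rho=\omega^2/2$. One term is odd under exchange of $s$ and $t$ and drops out, leaving $B(-\omega,2\omega)=\rho(I_2-8I_1)$, where
$$\rho^2I_1=\rho^2\iint\{1-\rho(2s+t)\}e^{-\rho(4s+t)}ds\,dt=\frac{3\rho+1}9e^{-\rho}-\frac18-\frac{12\rho-1}{72}e^{-4\rho},$$
$$\rho^2I_2=\rho^2\iint e^{-\rho(s+t)}ds\,dt=1-(1+\rho)e^{-\rho}.$$
Since $e^\rho=1+2\rho$ and $\rho>1$,
$$9\rho\,B(-\omega,2\omega)=\frac{1+3\rho}{1+2\rho}+\frac{12\rho-1}{(1+2\rho)^4}>0.\qquad ∎$$

Write $\Lambda=(1-\partial^2)\Sigma$. By (A.1.6) and $\kappa(1,0)=0$, we have $\Lambda=G_a=H_a$. Its symbol $\widehat\Lambda=(1+\xi^2)\widehat\Sigma$ is even and smooth, and its only real zeros are the simple zeros $\pm\omega$. At infinity it equals $-2-2\xi^{-2}$ plus a rapidly decreasing function.

**PROPOSITION 3.** *For $k\ge2$ there is $\delta>0$, depending only on $k$, with the following property. Let $w$ be a weight and $J$ a closed interval or $\mathbb R$. Let $\mathcal B$ consist of the $h\in\mathcal W^k$ supported in $J$ with $\|h\|_{k,w}\le r$. Suppose that $b$ and $f$ map $\mathcal B$ to functions supported in $J$, and that*
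$$\|b(h)\|_k\le\delta,\qquad \|f(h)\|_{k,w}\le r/4,$$
$$r\|b(h)-b(\tilde h)\|_{k-1}+\|f(h)-f(\tilde h)\|_{k-1,w}\le\delta\|h-\tilde h\|_{k-1,w}.$$
*Then $h+b(h)h'=f(h)$ has a solution in $\mathcal B$.*

**Proof.** First fix $b$ and $f$, and let $\Xi_t$ be the flow of $\dot y=-b(y)$. Integration along the flow shows that the unique bounded $C^1$ solution of $h+bh'=f$ is
$$h=\int_0^\infty e^{-t}f\circ\Xi_t\,dt.$$
For $t\le1$, differentiating the flow equation gives $\|\Xi_t'-1\|_{k-1}\le C\delta$. Also $(w\circ\Xi_t)/w=\exp\{-\int_0^t(bw'/w)\circ\Xi_s\,ds\}$ is within $C\delta$ of $1$ in $\mathcal W^k$. Composition with $\Xi_t$ therefore has norm at most $1+C\delta\le e^{1/2}$ in $\|\cdot\|_{j,w}$ for $j\le k$ and $t\le1$. For general $t$ its norm is at most $e^{(t+1)/2}$, so $\|h\|_{j,w}\le4\|f\|_{j,w}$.

Now let $\mathcal Th$ solve the linear equation with coefficients $b(h)$ and $f(h)$. It vanishes outside $J$, so $\mathcal T$ maps $\mathcal B$ into itself. The difference $\mathcal Th-\mathcal T\tilde h$ solves the same linear equation with right-hand side
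$$f(h)-f(\tilde h)-\{b(h)-b(\tilde h)\}(\mathcal T\tilde h)'.$$
Hence $\|\mathcal Th-\mathcal T\tilde h\|_{k-1,w}\le C\delta\|h-\tilde h\|_{k-1,w}$. The set $\mathcal B$ is complete in this weaker norm, because Lipschitz bounds pass to uniform limits. For small $\delta$ the contraction principle applies. ∎

### A.2. Proof of Theorem 1

Let $\psi(y)=\cos\omega y$, so that $\Lambda\psi=0$. By Proposition 2,
$$T\nu:=G_{aa}[\psi,\nu]=\frac12\sum_\pm e^{\pm i\omega y}\,\mathrm{Op}(B_\pm)\nu,\qquad B_\pm(\xi)=\{1+(\xi\pm\omega)^2\}B(\pm\omega,\xi).$$

*Step 1: the linear equation $\Lambda\chi+T\nu=h$.* Choose $0<d<\omega/2$ such that $B_\mp$ does not vanish within distance $d$ of $\pm2\omega$. Let $\pi$ be a smooth even function, supported in $(-d,d)$ and equal to one near zero. Put $\pi_\pm(\xi)=\pi(\xi\mp\omega)$ and define
$$R_2h=2\sum_\pm\mathrm{Op}(1/B_\mp)\big\{e^{\pm i\omega y}\,\mathrm{Op}(\pi_\pm)h\big\}.$$
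The function in braces has spectrum within $d$ of $\pm2\omega$, so $1/B_\mp$ may be replaced by a smooth compactly supported symbol. By construction,
$$TR_2h=\mathrm{Op}(\pi_++\pi_-)h+h_3,$$
where $h_3$ has spectrum within $d$ of $\pm3\omega$. Every $\mathcal W^j$ norm of $R_2h$ and of $h_3$ is bounded by a multiple of $\|h\|_0$. Next define
$$R_1h=\mathrm{Op}\Big(\frac{1-\pi_+-\pi_-}{\widehat\Lambda}\Big)h-\mathrm{Op}(1/\widehat\Lambda)h_3.$$
The first symbol is smooth and tends to $-\frac12$ at infinity. By (A.1.1),
$$\Lambda R_1+TR_2=\mathrm{Id},\qquad R_1=-\tfrac12\mathrm{Id}+Q, \tag{A.2.1}$$
where $Q$ and $R_2$ are bounded from $\mathcal W^j$ to $\mathcal W^{j+1}$ for every $j$. These operators preserve real functions.

*Step 2: expansion.* By (A.1.5), $\lambda=\epsilon\tilde\lambda$ with $\|\tilde\lambda\|\le1$. We look for
$$a_-=1+\epsilon\nu,\qquad a_+=a_-+\epsilon\psi+\epsilon^2\chi.$$
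Suppressing $\lambda$, equation (A.1.6) gives $G(a_+)-G(a_-)=\epsilon^2\kappa(a_+)\chi'+\Psi$, where
$$\Psi=\epsilon\kappa(a_+)(\nu+\psi)'-\epsilon\kappa(a_-)\nu'+H(a_+)-H(a_-).$$
For $j=k-1,k$, property (R) shows that $\Psi$ is analytic in $\epsilon$, $\tilde\lambda$, $\chi\in\mathcal W^j$, and $\nu\in\mathcal W^{j+1}$, with values in $\mathcal W^j$. Because $\kappa(a_+)=O(\epsilon)$, its Taylor coefficients through order $\epsilon^2$ are those of $G(a_+)-G(a_-)$. The first-order coefficient is $\Lambda\psi=0$. Thus
$$\Psi=\epsilon^2(\Lambda\chi+T\nu+f_0)+\epsilon^3\mathcal R,\qquad f_0=\tfrac12G_{aa}[\psi,\psi]+G_{a\lambda}[\psi,\tilde\lambda].$$
Cauchy's estimates, applied to $\Psi$ at $\chi=\nu=0$, give $\|f_0\|_k\le C_0$ with $C_0$ depending only on $k$. They also show that $\mathcal R$ is bounded and Lipschitz into $\mathcal W^j$ on each bounded set of $(\chi,\nu)\in\mathcal W^j\times\mathcal W^{j+1}$, uniformly in $\tilde\lambda$ and small $\epsilon$.

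*Step 3: the exact solution.* Set $\chi=R_1h$ and $\nu=R_2h$. By (A.2.1), the equation $G(a_+)=G(a_-)$ becomes
$$h-\tfrac12\kappa(a_+)h'=-f_0-\kappa(a_+)(Qh)'-\epsilon\mathcal R.$$
Take $w=1$, $J=\mathbb R$, and $r=4(C_0+1)$. On $\mathcal B$, each of $\kappa(a_+)$, $\kappa(a_+)(Qh)'$, and $\epsilon\mathcal R$ is $O(\epsilon)$ in $\mathcal W^k$ and has Lipschitz constant $O(\epsilon)$ in $\mathcal W^{k-1}$. Proposition 3 provides a solution for $\epsilon\le\epsilon_0(k)$, and (9) follows from $\|h\|_k\le r$.

The function $F(a_+)-F(a_-)$ is bounded and is annihilated by $1-\partial^2$, so it is zero. Hence $v_\pm=v_0\cdot(a_\pm\circ g^{-1})$ have the same $S_\Delta$.

Decrease $\epsilon_0$ so that $C\epsilon_0\le1/4$ and $a_\pm\ge1/2$. Then $v_+-v_-$ takes both signs, so $(v_+-v_-)p$ is not constant, and the drifts differ by (2). Finally, a linear time change gives $S_\Delta[sv]=sS_{s\Delta}[v]$ for $s>0$. For arbitrary $\Delta$, apply the construction at a sufficiently small interval $s\Delta$ and multiply $v_\pm$ by $s$. ∎

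### A.3. Proof of Theorem 2

Write $v\circ g=(v_0\circ g)(1+\phi)$. By (2),
$$(v-v_0)(x_0)=v_0(x_0)\phi(0),\qquad (\mu_v-\mu_0)(x_0)=\mu_0(x_0)\phi(0)+\frac{\sigma_0(x_0)}{2\gamma}\phi'(0). \tag{A.3.1}$$
Let $E(\phi)=F(1+\phi,\lambda)-F(1,\lambda)-\Sigma\phi$.

*Part (a).* Fix $k\ge\beta$. By (5), $g^{-1}(I)\subset[-L/\gamma,L/\gamma]$ for a fixed $L$. Let $\zeta$ be a smooth cutoff that equals one on this interval, is supported in $J=[-L/\gamma-1,L/\gamma+1]$, and has derivatives bounded independently of $\gamma$. It suffices to solve
$$\Sigma\phi+\zeta E(\phi)=0,$$
because then $F(1+\phi,\lambda)=F(1,\lambda)$ wherever $\zeta=1$. As $1-\partial^2$ is injective on bounded functions, an equivalent equation is
$$\Lambda\phi+\zeta\kappa\phi'+\mathcal E(\phi)=0, \tag{A.3.2}$$
where $\kappa=\kappa(1+\phi,\lambda)$ and
$$\mathcal E(\phi)=\zeta\{H(1+\phi,\lambda)-H(1,\lambda)-\Lambda\phi\}-2\zeta'E(\phi)'-\zeta''E(\phi).$$
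Here $\mathcal E(0)=0$, and $\mathcal E(\phi)$ is supported in $J$. By (R) and (A.1.5), if $\|\phi\|_k,\|\tilde\phi\|_k\le\gamma$, then
$$\|\kappa\|_k\le C\gamma,\qquad \|\mathcal E(\phi)-\mathcal E(\tilde\phi)\|_{j,w}\le C\gamma\|\phi-\tilde\phi\|_{j,w},\quad j=k-1,k. \tag{A.3.3}$$

We next invert $\Lambda$ on functions supported in $J$. For a suitable real $\alpha$,
$$\frac1{\widehat\Lambda(\xi)}=-\frac12+\frac\alpha{\omega^2-\xi^2}+q(\xi),$$
with $q$ as in (A.1.1). Put
$$Vh(y)=\frac1\omega\int_0^y\sin\{\omega(y-z)\}h(z)\,dz,\qquad Q_Jh=\alpha Vh+\mathrm{Op}(q)h.$$
The function $Vh$ is bounded and satisfies $(\partial^2+\omega^2)Vh=h$. Since $\widehat\Lambda/(\omega^2-\xi^2)$ is smooth, it follows that $\Lambda(-\frac12h+Q_Jh)=h$.

As usual for Volterra operators, we use an exponential weight. Let $K$ be a large constant, to be chosen. Constants that depend on it are written $C_K$. Take $w(y)=\Omega(\gamma y)$, where $\Omega$ is smooth, even, nondecreasing on $[0,\infty)$, equal to $\cosh(Ks)$ for $|s|\le L+1$, and constant for large $|s|$. For small $\gamma$ this is a weight, and $1\le w\le C_K$.

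The integral of $w$ over the part of $J$ between $0$ and $y$ is at most $w(y)/(K\gamma)$. This bounds $Vh$ and $(Vh)'$, and the differential equation bounds the higher derivatives. The weighted norm of $\mathrm{Op}(q)$ is at most $C_K$. Hence, for $\gamma$ small depending on $K$,
$$\|Q_Jh\|_{j+1,w}\le\frac C{K\gamma}\|h\|_{j,w},\qquad j=k-1,k. \tag{A.3.4}$$

Now let $0<\epsilon\le\gamma^2$, $r=K\gamma\epsilon$, and $\psi(y)=\cos\omega y+\sin\omega y$. For $h\in\mathcal B$ put
$$\phi=\epsilon\psi-\tfrac12h+Q_Jh.$$
By (A.3.4), $\|\phi\|_{k,w}\le C\epsilon$. Thus $\|\phi\|_k\le C_K\epsilon\le\gamma$ for small $\gamma$, and (A.3.3) applies. Equation (A.3.2) takes the form $h+bh'=f$, with
$$b=-\tfrac12\zeta\kappa,\qquad f=-\zeta\kappa\,(\epsilon\psi+Q_Jh)'-\mathcal E(\phi).$$
We have $\|b\|_k\le C\gamma$ and $\|f\|_{k,w}\le C\gamma\epsilon=Cr/K$.

For $h,\tilde h\in\mathcal B$, write $d=\|h-\tilde h\|_{k-1,w}$. By (A.3.4) and (R),
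$$\|\phi-\tilde\phi\|_{k-1,w}\le\frac{Cd}{K\gamma},\qquad \|\kappa-\tilde\kappa\|_{k-1}\le\frac{C_Kd}\gamma.$$
Together with (A.3.3), these give
$$r\|b-\tilde b\|_{k-1}+\|f-\tilde f\|_{k-1,w}\le\Big(\frac CK+\frac{C_K\epsilon}\gamma\Big)d\le\Big(\frac CK+C_K\gamma\Big)d.$$
Choose $K$ large and then $\gamma$ small. Proposition 3 yields a solution of (A.3.2).

Since $Vh$ and $(Vh)'$ vanish at zero,
$$\phi(0)=\epsilon\{1+O(\gamma)\},\qquad \phi'(0)=\epsilon\{\omega+O(\gamma)\}.$$
By (5), $\|v-v_0\|_\beta\le C\gamma^{-\beta}\|\phi\|_\beta\le C_K\gamma^{-\beta}\epsilon$. Taking $\epsilon$ to be a small multiple of $\eta\gamma^\beta$ places $v$ in $\mathcal V$, and (A.3.1) gives both lower bounds.

*Part (b).* Let $\phi_i$ correspond to $v_i$, and put $\phi=\phi_1-\phi_2$. Then $\|\phi_i^{(j)}\|_\infty\le C\eta\gamma^j$ for $j\le\beta$. The function $Z=F(1+\phi_1,\lambda)-F(1+\phi_2,\lambda)$ is bounded by a constant and vanishes on $g^{-1}(I)$. We have
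$$\phi=Z-\{E(\phi_1)-E(\phi_2)\}-(\Sigma\phi-\phi).$$
Apply (R) with $k=1$ to the middle term. For the last term, use that the kernel in (6) has mass one and Gaussian tails. For every weight, this gives
$$\|\phi\|_{0,w}\le\|Z\|_{0,w}+C(\eta+\gamma)\|\phi\|_{0,w}+C\|\phi'\|_{0,w}.$$
If also $|w'/w|\le1/R$, the interpolation inequality for derivatives on intervals of length $R$ gives
$$\|\phi'\|_{0,w}\le CR^{-1}\|\phi\|_{0,w}+CR^{\beta-1}\|\phi^{(\beta)}\|_{0,w}.$$
Fix $R$ large. For small $\eta$ and $\gamma$, the terms in $\|\phi\|_{0,w}$ can be absorbed. If $w\ge1$, we obtain
$$\|\phi\|_{0,w}+\|\phi'\|_{0,w}\le C(\|Z\|_{0,w}+\gamma^\beta).$$

The set $\gamma g^{-1}(I)$ is a neighborhood of zero that does not depend on $\gamma$. Choose a smooth $\Theta\ge0$ with $\Theta(0)=0$ that equals one outside a compact subset of this neighborhood, and let
$$w(y)=\exp\{\theta\,\Theta(\gamma y)/\gamma\}. \tag{A.3.5}$$
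For small fixed $\theta>0$, this is a weight with $|w'/w|\le1/R$. Moreover, $w(0)=1$ and $\|Z\|_{0,w}\le Ce^{-\theta/\gamma}$. Hence $|\phi(0)|+|\phi'(0)|\le C\gamma^\beta$, and (A.3.1) completes the proof. ∎

### A.4. Proof of Corollary

A curve-based estimator has the same limit under two models with the same curves. Under one of the two, its asymptotic error is at least half the difference between the targets. Apply this to the pairs in Theorem 1 and Theorem 2(a). ∎

### A.5. Proof of Theorem 3

We use Proposition 1 with $k=1$. By (A.1.2), both triples $(a_i,m_i,\tau)$ lie within $C(\eta_1+\gamma)$ of $(1,0,0)$. By (A.1.4), the curves $(M_\Delta,S_\Delta)$ determine $\mathcal F(a,m)=(u_1(1),u_2(1))$ pointwise. By Duhamel's formula, the derivative of $\mathcal F$ at $(1,0,0)$ is triangular:
$$\delta u_1=A\,\delta m,\qquad \delta u_2=A\,\delta a+A_1\delta m,\qquad A=\int_0^1P_t\,dt.$$
Here $A_1$ is bounded from $\|\cdot\|_{0,w}$ to $\|\cdot\|_{2,w}$ by Proposition 1. The inverse of $A$ has symbol
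$$\frac{\xi^2}2+\frac{\xi^2/2}{e^{\xi^2/2}-1}.$$
The second term is analytic and rapidly decreasing in the strip $|\mathrm{Im}\,\xi|\le2$, so its kernel is $O(e^{-2|y|})$. Since $|w'/w|\le1$, it follows that $\|f\|_{0,w}\le C\|Af\|_{2,w}$.

The derivative of $\mathcal F$ at $(1,0,0)$ is therefore bounded below, uniformly over weights. Along the segment joining the two triples, the derivative differs from it by at most $C(\eta_1+\gamma)$ in operator norm. For small $\eta_1$ and $\gamma$, integration along the segment gives
$$\|a_1-a_2\|_{0,w}+\|m_1-m_2\|_{0,w}\le C\|\mathcal F(a_1,m_1)-\mathcal F(a_2,m_2)\|_{2,w}.$$
If the curves agree on $\mathbb R$, the right-hand side is zero. If they agree on $I$, the weight (A.3.5) makes it at most $Ce^{-\theta/\gamma}$. Evaluate the left-hand side at $y=0$ and return to the original coefficients by (A.1.2). This costs a factor $\gamma^{-1}$, which is absorbed by taking $c<\theta$. ∎
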